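# Sequential Estimation of All First-Order Sensitivity Indices on Models With Log-Concave Correlated Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bounded model whose $d$ inputs have a known log-concave density, possibly after a monotone change of each input. This covers every nonsingular Gaussian copula with continuous marginals. We show that a sequential design estimates all first-order partial variances within $\varepsilon$ from $\varepsilon^{-2}\,\mathrm{polylog}(d/(\lambda\varepsilon))$ model runs, where $\lambda$ is the smallest eigenvalue of the correlation matrix of the transformed inputs. No smoothness is assumed. Up to the logarithmic factor, this is the cost of a single index. For some Gaussian inputs, every design fixed in advance needs at least of order $\min(d^{1/2},\lambda^{-1/4})$ runs. Without log-concavity, even pairwise independent inputs can require of order $d^{1/2}$ sequential runs. Only model runs are counted, and the logarithmic factor we obtain is large.

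---

When the parameters of a physical model are fitted to experiments, the data often determine some combinations of them very well and others poorly. The resulting uncertainty is strongly correlated. To plan further experiments, one asks which parameter would most reduce the variance of the prediction if it became known. The cost of answering is usually dominated by the runs of the model.

Write the model as $Y=f(X)$ with $X=(X_1,\dots,X_d)$. The relevant quantities are the *partial variances* and the *first-order indices*

$$V_i=\operatorname{Var}(\mathbb E(Y\mid X_i)),\qquad S_i=V_i/\operatorname{Var}(Y).$$

Da Veiga, Wahl and Gamboa (2008) observed that sampling methods for these quantities become expensive with correlated inputs. They proposed to smooth $Y$ against each input, so that one set of runs serves all $d$ indices. The price is a smoothness assumption on the conditional moments.

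In this paper we show that, for bounded models with known log-concave inputs, choosing the runs sequentially removes the need for smoothness. The dimension and the strength of the correlations then enter the number of runs only through logarithms. To our knowledge, the best earlier bound for this class of problems is linear in $d$, even for Gaussian inputs.

Section 1 reviews earlier approaches. Section 2 presents the method and the two theorems. Section 3 gives examples, and Section 4 discusses limitations. The proofs are in the appendix.

## 1. EXISTING METHODS FOR CORRELATED INPUTS

### 1.1 Conditional Sampling and Replicated Designs

If $X,X'$ are conditionally independent copies given $X_i$, then $V_i=\operatorname{Cov}(f(X),f(X'))$. Kucherenko, Tarantola and Annoni (2012) use this pick-freeze identity for dependent inputs. It needs no smoothness, but each input has its own design. For bounded models it gives all $V_i$ within $\varepsilon$, with probability $1-\delta$, from $O(d\varepsilon^{-2}\log(d/\delta))$ runs.

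Replicated designs share runs among independent inputs (Tissot and Prieur 2015) or independent groups of inputs (Gilquin, Prieur and Arnaud 2015). Damblin and Ghione (2021) use them adaptively. These constructions rely on independence and do not separate the inputs within a correlated group.

### 1.2 Estimation From a Single Sample

The local polynomial estimators of Da Veiga et al. (2008) were followed by efficient estimators (Da Veiga and Gamboa 2013), rank estimators (Gamboa et al. 2022) and kernel estimators (Da Veiga et al. 2023). All compute every first-order index from one sample. Their rates require regularity assumptions. Theorem 2 shows that, for general bounded models, no treatment of such a sample can match Theorem 1.

### 1.3 Sequential Search

Goldreich and Levin (1989) and Kushilevitz and Mansour (1993) find the large Fourier coefficients of a function by estimating upper bounds and discarding candidates. We borrow this principle. Liu (2025) applies it to functions close to sums of Lipschitz ridge functions. Diakonikolas et al. (2024) use chosen runs to find important directions under a Gaussian law. The numbers of runs in these last two works are polynomial in the dimension and in a smoothness parameter.

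## 2. SEQUENTIAL ESTIMATION METHODOLOGY

We assume $|f|\le1$ and standardize the inputs. The letters $c,C$ denote positive absolute constants. For a random variable, $\|\cdot\|$ is the $L^2$ norm. A dyadic number is an integer power of $2$.

### 2.1 Decomposition Over Bandwidths

For a dyadic bandwidth $h$, let $I_i=\lfloor X_i/h\rfloor$ be the cell containing $X_i$. Let $\chi_i$ equal $1$ on the left half of that cell and $-1$ on the right half. Put

$$T_i(h)=\|\mathbb E(Y\mid I_i)\|^2,\qquad T_i(0)=\|\mathbb E(Y\mid X_i)\|^2,\qquad e_i(h)=\|\mathbb E(Y\chi_i\mid I_i)\|^2 .$$

The increment $T_i(h/2)-T_i(h)$ differs from $e_i(h)$ by at most $h$ (see A.5). Hence, for dyadic $h_*\le h_0$,

$$V_i=\big[T_i(h_0)-(\mathbb EY)^2\big]+\sum_{h_*<h\le h_0}e_i(h)+\big[T_i(0)-T_i(h_*)\big]+O(h_0).\tag{1}$$

The first term can be estimated from an i.i.d. sample. The last concerns scales at which the input density is nearly constant. The main difficulty is to estimate $e_1(h),\dots,e_d(h)$ together, so we now fix $h$.

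### 2.2 Localization and Affinity Between Inputs

Consider an artificial noisy observation $W_s=sX+B_s$, where $B$ is an independent standard Brownian motion in $\mathbb R^d$. Let $(\mathcal F_s)$ be the filtration of $W$. The conditional law $P_s$ of $X$ given $\mathcal F_s$ has density proportional to

$$p(x)\exp(x\cdot W_s-s|x|^2/2),\tag{2}$$

where $p$ is the density of $X$. This is the stochastic localization of Eldan (2013), in the form described by Klartag (2023, Section 3). Define

$$\mathcal G_{i,s}=\mathcal F_s\vee\sigma(I_i),\qquad g_{i,s}=\mathbb E(Y\chi_i\mid\mathcal G_{i,s}).$$

Our target is $\|g_{i,0}\|^2=e_i(h)$. At $s=h^{-2}$, the observation locates each input to within a few cells, and one design serves all of them. We decrease $s$ slowly, using the design at each time to construct the next.

To decide when two inputs can share runs, set

$$\Theta^s_{iu}(j,k)=\frac{P_s(I_i=j,\ I_u=k)}{\sqrt{P_s(I_i=j)\,P_s(I_u=k)}},\qquad \theta^s_{iu}=\max_k\Theta^s_{iu}(I_i,k),$$

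ignoring cells of probability zero. We call $\theta^s_{iu}$ the *affinity* of $i$ with $u$. It is $\mathcal G_{i,s}$-measurable, lies in $[0,1]$, and equals $1$ for $u=i$. For a nonempty set $\mathcal B$ of inputs, put

$$\theta^s_{i\mathcal B}=\frac1{|\mathcal B|}\sum_{u\in\mathcal B}\theta^s_{iu}.$$

The method rests on two complementary facts, both valid up to logarithms.

- On $\{\theta^s_{i\mathcal B}\ge\kappa\}$, a common design estimates the norms of all the $g_{i,s}$ within $\alpha$ from $1/(\kappa\alpha^2)$ runs (Lemma 2).
- On $\{\theta^s_{i\mathcal B}<\kappa\}$, the squared norm is at most $\kappa$ on average over $i\in\mathcal B$. This remains true of $g_i$ at a slightly larger time, for which a design is already available (Lemma 4).

### 2.3 Theoretical Properties

A *sequential procedure* may choose each point at which it evaluates $f$ using earlier outputs and auxiliary randomness. In a *fixed design*, the points may be random but do not depend on the outputs. For a given input law, a procedure is $(\varepsilon,\delta)$-*accurate* if, for every measurable $f$ with $|f|\le1$,

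$$\mathbb P\Big(\max_{i\le d}|\hat V_i-V_i|\le\varepsilon\Big)\ge1-\delta .$$

**Theorem 1.** *Suppose that, after an increasing change of each coordinate, $X$ has a known log-concave density whose correlation matrix has smallest eigenvalue $\lambda>0$. For all $\varepsilon,\delta\in(0,1/2)$, there is an $(\varepsilon,\delta)$-accurate sequential procedure using at most*

$$C\,\varepsilon^{-2}L^{32}\ \text{ runs},\qquad L=\log\frac{2d}{\lambda\varepsilon\delta}.$$

**Theorem 2.** *Let $d\ge3$, $0<\lambda\le1/2$ and $\varepsilon,\delta\le1/200$. Let $N$ be the maximal number of runs of an $(\varepsilon,\delta)$-accurate procedure.*

*(i) For every input law with a density, $N\ge c\varepsilon^{-2}$.*

*(ii) There is a Gaussian law whose correlation matrix has smallest eigenvalue $\lambda$ and for which every fixed design has $N\ge c\min(d^{1/2},\lambda^{-1/4})$.*

*(iii) For the same law, every sequential procedure has $N\ge c\min(d,\log(1/\lambda))^{1/2}$.*

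*(iv) There is a density on $[0,1]^d$ with pairwise independent uniform coordinates for which every sequential procedure has $N\ge cd^{1/2}$.*

*Remark 1.* By (i), Theorem 1 is optimal up to its logarithmic factor for every law that it covers. Part (ii) shows that sequential choice is necessary. Part (iii) shows that no bound can be free of both $d$ and $\lambda$. Part (iv) shows that log-concavity cannot be replaced by a condition on correlations alone.

### 2.4 Application to Sensitivity Analysis

Let $h_0$ and $h_*$ be the largest dyadic numbers not exceeding $\varepsilon$ and $\varepsilon\sqrt\lambda/d^2$, respectively. Let $\eta$ be the largest power of $4$ not exceeding $\varepsilon/L^5$. Put $\zeta=(\eta h_*)^{16}$ and $\ell=\log(1/\zeta)\le CL$. Let $c_0$ be a small absolute constant.

Every estimate below uses fresh runs. Steps 2 to 5 are performed for each dyadic $h\in(h_*,h_0]$.

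**Step 1.** Estimate $\mathbb EY$ and all $T_i(h_0)$ from an i.i.d. sample.

**Step 2.** Set $s=h^{-2}$ and define the *retained events* $K_i=\{|hI_i-W_{s,i}/s|\le hL\}$.

**Step 3.** Set $s'=s\exp(-1/(16\ell^2))$, and let each $U_i$ be the whole probability space. For $a=1,\frac12,\dots,\sqrt\eta$, start from $\mathcal B=\{1,\dots,d\}$ and repeat the following *round* until $\mathcal B$ is empty.

- For each $i\in\mathcal B$, remove the event $U_i\cap\{\theta^{s'}_{i\mathcal B}\ge c_0a^2/L\}$ from $U_i$. Record it as a *piece* of level $a$ for input $i$.
- Estimate $n_i=\|g_{i,s}\mathbf 1_{K_i\cap U_i}\|$ within $\sqrt\eta/2$. Keep $i$ in $\mathcal B$ only if its estimate exceeds $3a/2$.

**Step 4.** Replace $s$ by $s'$, and $K_i$ by the union of the pieces just recorded for $i$. If $s>\eta^2/d$, return to Step 3.

**Step 5.** For each piece $A$ from the last pass, of level $a$, estimate $\|g_{i,s}\mathbf 1_A\|$ within $\eta/a$. Sum the squared estimates for input $i$ to obtain $\hat e_i(h)$.

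**Step 6.** Estimate the last bracket of (1) by grouping inputs at random, as described in A.5. Add the terms of (1).

We prove that the error is at most $C\varepsilon$. Theorem 1 follows by rescaling $\varepsilon$.

*Remark 2.* On the event of accuracy, the input with the largest $\hat V_i$ gives an expected variance reduction within $2\varepsilon$ of the best. A further $C\varepsilon^{-2}L$ runs estimate $\operatorname{Var}(Y)$ within $\varepsilon$. If $\operatorname{Var}(Y)\ge2\varepsilon$, this gives every $S_i$ within $4\varepsilon/\operatorname{Var}(Y)$.

## 3. EXAMPLES

### 3.1 Analytical Examples

In the first example, the inputs are driven by two common factors. Let $v_i=(\cos(\pi i/d),\sin(\pi i/d))$ and

$$X_i=\sqrt{1-\lambda}\;v_i\cdot Z+\sqrt\lambda\;\xi_i,\tag{3}$$

where $Z\in\mathbb R^2$ and $\xi\in\mathbb R^d$ are independent standard normal vectors. For $d\ge3$, the smallest eigenvalue of the correlation matrix is $\lambda$. This is the law in Theorem 2(ii) and (iii). Take $\lambda=d^{-2}$ and $\varepsilon=\delta=1/200$. A sequential design then needs at most $C\log^{32}d$ runs, whereas a fixed design needs at least $c\sqrt d$. The latter bound covers Latin hypercubes and quasi-Monte Carlo points, whatever response surface is fitted to them.

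In the second example, let $m\ge\max(d,11)$ be prime and put

$$X_i=\big[(A+iA'\bmod m)+\xi_i\big]/m.\tag{4}$$

Here $A,A'$ are uniform modulo $m$, the $\xi_i$ are uniform on $[0,1)$, and all are independent. Every pair of inputs is uniform on the unit square. This is the law in Theorem 2(iv). For large $d$, these uncorrelated inputs are harder to analyze sequentially than the nearly collinear inputs of the first example.

### 3.2 Calibrated Parameters

In their butane isomerization study, Da Veiga et al. (2008) give the kinetic parameters a correlated Gaussian law. The outputs are mole fractions and hence bounded, so the assumptions of Theorem 1 hold. They continue to hold if the Gaussian law is restricted to a convex set of physically admissible parameters with nonempty interior, or if the model has discontinuous changes of regime. With only eight inputs, however, our bound offers no numerical advantage over pick-freeze.

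## 4. DISCUSSION AND CONCLUSION

For bounded models with known log-concave inputs, all first-order partial variances cost the same number of runs as one, up to logarithms. Strong correlation can impose a polynomial cost on fixed designs, but only a polylogarithmic cost on sequential ones.

The result concerns the number of runs. The procedure uses exact conditional probabilities and conditional draws from the input law, and we do not bound the time needed to compute them. The exponent $32$ has not been optimized, and the procedure is not proposed for use as it stands.

Three questions remain open: the correct power of the logarithm, the extension to higher-order indices, and the case where the input law is known only through a sample.

## APPENDIX: PROOFS OF THEOREMS

### A.1 Assumptions and Standard Facts

Increasing changes of the coordinates leave the $V_i$ unchanged. In A.2 to A.5 we therefore assume the following.

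**(A1)** $f$ is measurable and $|f|\le1$. It is set to zero outside the support of $X$.

**(A2)** $X$ has a known log-concave density $p$, with $\mathbb EX_i=0$, $\mathbb EX_i^2=1$ and covariance matrix at least $\lambda\,\mathrm{Id}$.

We may suppose that $\varepsilon$ is below a small absolute constant. We use four facts.

**(F1)** Log-concavity is preserved by taking marginals and by conditioning on convex sets. For convex $K$, the function $y\mapsto\mathbb P(X\in K+y)$ is log-concave (Prékopa 1973). These statements also apply to the laws (2).

**(F2)** A real log-concave variable $V$ with standard deviation $\sigma$ has density at most $1/\sigma$, and $\mathbb P(|V-\mathbb EV|>t\sigma)\le e^{1-t}$. A log-concave density $q$ on $\mathbb R^d$ with mean zero and identity covariance satisfies $q(b)\ge e^{-Cd}\sup q$ for $|b|\le1/9$ (Lovász and Vempala 2007, Section 5).

**(F3)** Under the law (2), the expectation $E_s$ satisfies $E_s\exp(y\cdot(X-E_sX))\le\exp(|y|^2/(2s))$. Indeed, every exponential tilt of (2) has covariance at most $\mathrm{Id}/s$ (Brascamp and Lieb 1976).

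**(F4)** If $|F|\le1$, then

$$\|\mathbb E(F\mid\mathcal G)\|^2=\sup_g\mathbb E(2Fg-g^2),$$

where $g$ ranges over $\mathcal G$-measurable functions with $|g|\le1$. Changing the underlying measure therefore changes this supremum by at most three times the $L^1$ distance between the measures.

In Lemma 2 and A.5, "estimate" means with failure probability at most $e^{-CL}$, for a sufficiently large $C$. Fresh runs are used each time, and the total number of estimates is at most $CdL^{12}/\varepsilon$. All estimates are thus correct with probability at least $1-\delta$. We argue on that event, and stop the procedure if it exceeds its budget.

### A.2 Estimating the Norm of a Conditional Expectation

The first lemma combines the usual U-statistic for a quadratic functional (Laurent 1996) with multilevel sampling (Giles 2008).

**Lemma 1.** *Let $(\omega,I,F)$ be a random triple with $I$ discrete and $|F|\le1$. Suppose the law of $I$ given $\omega$ is known. Let $\mathcal L(\omega)$ be a set of at most $M$ labels, with $M\ge1$, and put*

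$$r=\|\mathbf 1_{\{I\in\mathcal L(\omega)\}}\,\mathbb E(F\mid\omega,I)\|.$$

*For $\alpha\le1$ and $\delta'\le1/2$, one can estimate $r$ within $\alpha$, with probability $1-\delta'$, from*

$$C\sqrt M\,\alpha^{-2}\log^3(2/\alpha)\log(1/\delta')$$

*draws of $(I,F)$. The draws form independent batches, each conditionally i.i.d. given one draw of $\omega$. The batch sizes depend only on $M,\alpha,\delta'$.*

*Proof.* Let

$$\rho(\omega)^2=\sum_{j\in\mathcal L(\omega)}\mathbb P(I=j\mid\omega)\,\mathbb E(F\mid\omega,I=j)^2 .$$

Then $0\le\rho\le1$ and $\mathbb E\rho^2=r^2$. Given $\omega$, take $n$ draws and form the U-statistic $\hat U$ with kernel

$$\sum_{j\in\mathcal L(\omega)}\frac{FF'\,\mathbf 1_{\{I=I'=j\}}}{\mathbb P(I=j\mid\omega)}.$$

The kernel has mean $\rho^2$ and second moment at most $M$. Its conditional mean given one draw has second moment at most $\rho^2$. Hence

$$\operatorname{Var}(\hat U\mid\omega)\le4\rho^2/n+4M/n^2.\tag{5}$$

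With $n=\lceil C\sqrt M4^k\rceil$, we have $|\hat U-\rho^2|\le2^{-k}\max(\rho,2^{-k})$ with probability at least $3/4$. This implies $|(\hat U_+)^{1/2}-\rho|\le2^{-k}$.

Put $J=\lceil\log_2(1/\alpha)\rceil+5$. For $1\le k\le J$, take the median of $CJ$ such estimates, subtract $2^{-k}$, and call the positive part $\rho_k$. Set $\rho_0=0$. Except with probability $2^{-C'J}$, where $C'$ is as large as we wish,

$$(\rho-2^{1-k})_+\le\rho_k\le\rho .$$

Let $\rho_k^*$ be the projection of $\rho_k$ on this interval. Then $0\le\rho^2-\rho_k^{*2}\le2^{2-k}\rho$. When $\rho_k$ and $\rho_{k-1}$ use the same $\omega$, it follows that

$$\mathbb E(\rho_k^{*2}-\rho_{k-1}^{*2})^2\le4^{3-k}r^2.$$

Average $\lceil CJ4^{-k}\alpha^{-2}\rceil$ independent copies of $\rho_k^2-\rho_{k-1}^2$, and sum over $k$ to obtain $\hat e$. Its starred version has bias at most $2^{2-J}r\le\alpha r/8$ and variance at most $64\alpha^2r^2/C$. By a union bound, the two versions agree with probability at least $7/8$. Thus $|\hat e-r^2|\le\alpha r$ with probability at least $3/4$, and then $|(\hat e_+)^{1/2}-r|\le\alpha$.

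This uses $C\sqrt MJ^3\alpha^{-2}$ draws. The median of $C\log(1/\delta')$ repetitions gives the result. ∎

### A.3 Sharing Runs Where the Affinity Is Large

**Lemma 2.** *Fix $s$, a nonempty set $\mathcal B$, and $\kappa,\alpha\in[\eta^2,1]$. Let $A_i\in\mathcal G_{i,s}$ be given events with $A_i\subset\{\theta^s_{i\mathcal B}\ge\kappa\}$. All the norms $\|g_{i,s}\mathbf 1_{A_i}\|$ can be estimated within $\alpha$ from a total of $CL^{11}/(\kappa\alpha^2)$ runs.*

*Proof.* We drop $s$ from the notation and write $W$ for the observation path up to time $s$. Let $J_{iu}$ be the smallest label attaining the maximum in $\theta_{iu}$. The maximum is attained because

$$\Theta_{iu}(j,k)^2=P_s(I_u=k\mid I_i=j)\,P_s(I_i=j\mid I_u=k)\tag{6}$$

is summable in $k$.

*Types.* Relative to $i$, the *type* of $u$ is the $\mathcal G_i$-measurable pair of dyadic numbers $(t,x)$ such that

$$t\le\theta_{iu}<2t,\qquad x\le\mathbb P(I_u=J_{iu}\mid\mathcal G_i)<2x .$$

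Consider the types with $\kappa/4\le t\le1$. By (6), $t^2\le x\le1$, so their number $D$ is at most $CL^2$. The other types contribute at most $\kappa/2$ to $\theta_{i\mathcal B}$. At every point of $A_i$, one of these $D$ types is therefore held by a fraction

$$q\ge q_t:=\kappa/(4Dt)$$

of the inputs in $\mathcal B$. Partition $A_i$ according to the first such type. It suffices to estimate the norm on each part within $\alpha/\sqrt D$. Fix a type $(t,x)$, and let $A\in\mathcal G_i$ be the corresponding part.

*Windows.* Suppose $u$ has type $(t,x)$. Given $\mathcal G_i$, the variable $X_u$ is log-concave and gives mass at least $x$ to the cell $J_{iu}$. By (F2), its standard deviation is at most $h/x$, and this cell lies within $2+\log(1/x)$ standard deviations of its mean. For $w=\lceil CL/x\rceil$, we obtain

$$\mathbb P(|I_u-J_{iu}|>w\mid\mathcal G_i)\le\zeta.\tag{7}$$

Now draw $u$ uniformly from $\mathcal B$ and $\upsilon$ uniformly from $\{-1,0,1\}$, independently of each other and of $(X,W)$. Put

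$$b=\lfloor I_u/w\rfloor+\upsilon,\qquad\omega=(W,u,b).$$

The joint law of $(\omega,X)$ does not depend on $i$, so the same runs serve all inputs.

For input $i$, apply Lemma 1 with $I=I_i$ and $F=Y\chi_i\mathbf 1_A\sqrt{q_t/q}$. Let $\mathcal L(\omega)$ consist of the values of $I_i$ for which, given $W$, the event $A$ holds, $u$ has type $(t,x)$, and $\lfloor J_{iu}/w\rfloor=b$.

If $j$ is such a value and $k$ is the corresponding $J_{iu}$, then (6) gives $P_s(I_i=j\mid I_u=k)\ge t^2/(2x)$. Each $k$ thus corresponds to at most $2x/t^2$ values of $j$. There are $w$ possible values of $k$, so we may take $M=CL/t^2$.

*The quantity estimated.* Let $E=\{|\lfloor I_u/w\rfloor-\lfloor J_{iu}/w\rfloor|\le1\}$. Given $(X,W,u)$, the probability that $b=\lfloor J_{iu}/w\rfloor$ is $\mathbf 1_E/3$. The quantity $r$ in Lemma 1 therefore satisfies

$$r^2=\frac13\,\mathbb E\left[\mathbf 1_A\mathbf 1_{\{u\text{ has type }(t,x)\}}\frac{q_t}{q}\,\frac{\mathbb E(Y\chi_i\mathbf 1_E\mid\mathcal G_i,u)^2}{\mathbb P(E\mid\mathcal G_i,u)}\right].$$

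The last fraction equals $\sup_{|g|\le1}\mathbb E\big((2gY\chi_i-g^2)\mathbf 1_E\mid\mathcal G_i,u\big)$. By (7), it is within $3\zeta$ of $g_i^2$. Averaging over $u$ gives

$$\big|\,3r^2/q_t-\|g_i\mathbf 1_A\|^2\,\big|\le3\zeta .$$

Since $\sqrt{3\zeta}\le\alpha/(2\sqrt D)$, it is enough to estimate $r$ within $c\alpha\sqrt{q_t/D}$. By Lemma 1, this costs at most

$$C\,\frac{\sqrt L}{t}\cdot\frac{D}{\alpha^2q_t}\cdot L^4\le\frac{CL^{9}}{\kappa\alpha^2}$$

runs. Summing over the $D$ types proves the lemma. ∎

### A.4 Bounding the Norms Where the Affinity Is Small

Throughout this section, $s'=s\exp(-1/(16\ell^2))$. We first show that the relevant cell probabilities change little between $s'$ and $s$. The martingale estimate used here is standard in stochastic localization.

**Lemma 3.** *Let $R$ be either $I_i$ or $(I_i,I_u)$. Let $\pi_t$ be $P_t(R=k)$ evaluated at $k=R$. Except with probability $C\zeta^{1/4}$, we have $\pi_s\ge\zeta$ and $|\log(\pi_s/\pi_{s'})|\le1$.*

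*Proof.* Fix $A=\{R=k\}$ of positive probability. Put $M_t=P_t(A)$ and $\mu_t=E_t(X\mid A)-E_tX$. The filtering equation (Klartag 2023, Section 3) gives $dM_t=M_t\,\mu_t\cdot d\beta_t$ for a Brownian motion $\beta$. By the formulas of Girsanov and Itô,

$$d\log M_t=\mu_t\cdot d\tilde\beta_t+\tfrac12|\mu_t|^2dt,$$

where $\tilde\beta$ is a Brownian motion under $\mathbb P(\cdot\mid A)$. Jensen's inequality and (F3) give $M_te^{y\cdot\mu_t}\le e^{|y|^2/(2t)}$. Taking $y=t\mu_t$ yields

$$|\mu_t|^2\le(2/t)\log(1/M_t).$$

Let $\tau$ be the first time $t\ge s'$ at which $M_t\le\zeta$. The quadratic variation of $\log M$ on $[s',s\wedge\tau]$ is at most $2\ell\log(s/s')=1/(8\ell)$. The drift on this interval is at most $1/2$. By the exponential martingale inequality, the martingale part exceeds $1/2$ in absolute value with probability at most $2\zeta$ given $A$. Averaging over $k$ contributes at most $2\zeta$.

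It remains to bound the probability of stopping. Optional stopping gives $\mathbb P(A,\tau\le s)=\mathbb E(M_\tau\mathbf 1_{\{\tau\le s\}})\le\zeta$. By Chebyshev's inequality, $|X_i|,|X_u|\le\zeta^{-1/8}$ except with probability $2\zeta^{1/4}$. Since $h\ge\zeta^{1/8}$, this leaves at most $C\zeta^{-1/2}$ values of $k$. Summing over them completes the proof. ∎

**Lemma 4.** *For every nonempty $\mathcal B$ and every $\kappa>0$,*

$$\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\big\|g_{i,s}\mathbf 1_{\{\theta^{s'}_{i\mathcal B}<\kappa\}}\big\|^2\le CL\kappa+C\zeta^{1/8}.$$

*Proof.* Let $\psi_i=g_{i,s}\mathbf 1_{\{\theta^{s'}_{i\mathcal B}<\kappa\}}$. It is $\mathcal G_{i,s}$-measurable and bounded by $1$. We claim that

$$|\mathbb E(\psi_i\chi_i\psi_u\chi_u)|\le CL\,\mathbb E\big(\psi_i^2\theta^{s'}_{iu}+\psi_u^2\theta^{s'}_{ui}\big)+C\zeta^{1/4}.\tag{8}$$

For $i=u$ this follows from $\theta^{s'}_{ii}=1$. For $i\ne u$, condition on $\mathcal F_s$. Write $P_{jk}=P_s(I_i=j,I_u=k)$, with marginals $P_{j\cdot}$ and $P_{\cdot k}$, and put

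$$m_{jk}=E_s\big(\chi_i\chi_u\mathbf 1_{\{I_i=j,\,I_u=k\}}\big),\qquad\gamma_{jk}=\frac{|m_{jk}|}{P_{jk}+\zeta}.$$

We first show that the row and column sums of $\gamma$ are at most $CL$. Fix one half $H$ of the cell $j$, and let

$$q_n=P_s\big(X_i\in H,\ nh/2\le X_u<(n+1)h/2\big).$$

By (F1), the sequence $(q_n)$ is unimodal. Since $q_{2k},q_{2k+1}\le P_{jk}$,

$$\sum_k\frac{|q_{2k}-q_{2k+1}|}{P_{jk}+\zeta}\le\sum_n\big|\log(q_n+\zeta)-\log(q_{n+1}+\zeta)\big|\le2\log(1+1/\zeta).$$

Moreover, $|m_{jk}|$ is at most the sum of $|q_{2k}-q_{2k+1}|$ over the two halves $H$. This bounds the row sums. The column sums follow by symmetry.

Call $(j,k)$ *good* if $P_{jk}\ge\zeta$ and $\Theta^s_{iu}(j,k)\le e^2\Theta^{s'}_{iu}(j,k)$. Apply Lemma 3 to $I_i$, $I_u$ and $(I_i,I_u)$. It shows that the other pairs have expected total probability at most $C\zeta^{1/4}$, which bounds their contribution to (8).

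For a good pair,

$$|m_{jk}|\le2\gamma_{jk}P_{jk}\le2e^2\gamma_{jk}\,\Theta^{s'}_{iu}(j,k)\sqrt{P_{j\cdot}P_{\cdot k}} .$$

Viewing $\psi_i$ and $\theta_{iu}^{s'}$ as functions of the label $j$, and likewise for $u$ and $k$, we get

$$|\psi_i(j)\psi_u(k)m_{jk}|\le e^2\gamma_{jk}\Big[\psi_i(j)^2\theta^{s'}_{iu}(j)P_{j\cdot}+\psi_u(k)^2\theta^{s'}_{ui}(k)P_{\cdot k}\Big].$$

Summing with the row and column bounds, and taking expectations, proves (8).

We conclude with the duality argument behind Selberg's form of Bessel's inequality (see Bombieri 1971). Put

$$\Sigma=\sum_{i\in\mathcal B}\|\psi_i\|^2=\mathbb E\Big(Y\sum_{i\in\mathcal B}\psi_i\chi_i\Big).$$

The variable $\psi_i$ vanishes unless $\sum_{u\in\mathcal B}\theta^{s'}_{iu}<\kappa|\mathcal B|$. The Cauchy–Schwarz inequality and (8) therefore give

$$\Sigma^2\le\sum_{i,u\in\mathcal B}\mathbb E(\psi_i\chi_i\psi_u\chi_u)\le CL\kappa|\mathcal B|\,\Sigma+C\zeta^{1/4}|\mathcal B|^2 .$$

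Solving for $\Sigma$ proves the lemma. ∎

### A.5 Proof of Theorem 1

**The decomposition (1).** Within a cell, let the two halves have conditional probabilities $(1\pm b)/2$, and let the means of $Y$ on them be $y\pm x$. Then $|x|+|y|\le1$. Per unit of probability, the cell contributes $(1-b^2)x^2$ to $T_i(h/2)-T_i(h)$ and $(x+by)^2$ to $e_i(h)$. These differ by at most $|b|$.

The total difference is thus at most the total variation of the sequence of half-cell probabilities. By (F1) and (F2), this sequence is unimodal and bounded by $h/2$. Its variation is at most $h$, which proves (1).

**The coarse term.** Keep the $M\le C\varepsilon^{-3/2}$ cells of width $h_0$ that meet $[-\varepsilon^{-1/2},\varepsilon^{-1/2}]$. The others contribute at most $\varepsilon$ to $T_i(h_0)$. Use (5) with constant $\omega$, $F=Y$ and $n=\lceil C\varepsilon^{-2}\rceil$, and take medians over $CL$ repetitions. This estimates every $T_i(h_0)$ within $2\varepsilon$. The same $CL\varepsilon^{-2}$ runs estimate $\mathbb EY$ within $\varepsilon$.

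**The intermediate terms.** Fix $h$. The number of passes through Step 3 is at most $1+16\ell^2\log(d/(\eta h)^2)\le CL^3$.

*Number of rounds.* After the removal in a round of level $a$, we have $U_i\subset\{\theta^{s'}_{i\mathcal B}<c_0a^2/L\}$ for all $i\in\mathcal B$. Since $\zeta^{1/8}\le\eta^2$ and $a^2\ge\eta$, Lemma 4 gives

$$\sum_{i\in\mathcal B}n_i^2\le a^2|\mathcal B|/2$$

when $c_0$ is small enough. An input that stays in $\mathcal B$ has $n_i>a$, so each round at least halves $|\mathcal B|$. A pass therefore has at most $CL^2$ rounds.

An input that leaves $\mathcal B$ has $n_i\le2a$, and $U_i$ only shrinks afterwards. At the start of level $a$, all inputs thus have $n_i\le4a$. Consequently,

$$\|g_{i,s}\mathbf 1_{K_i\cap A}\|\le4a\ \text{ for each piece }A\text{ of level }a,\qquad n_i\le2\sqrt\eta\ \text{ at the end of the pass}.\tag{9}$$

*Cost of a round.* The events $U_i$ belong to $\mathcal G_{i,s'}\subset\mathcal G_{i,s}$. In the first pass, given $W$, the event $K_i$ contains at most $2L+1$ values of $I_i$. Lemma 1 with $\omega=W$ then estimates all the $n_i$ from $CL^5/\eta$ common runs.

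In later passes, $K_i$ is a disjoint union of at most $CL^2$ pieces, at most one from each round of the preceding pass. For each of those rounds, apply Lemma 2 to its pieces intersected with the $U_i$. Use that round's set $\mathcal B$, with $\kappa=c_0\eta/L$ and $\alpha=c\sqrt\eta/L$. Combining the estimates in Euclidean norm gives every $n_i$ within $\sqrt\eta/2$. The cost is at most $CL^{16}\eta^{-2}$ runs.

*Discarded part.* The next retained event is $K_i'=U_i^c\in\mathcal G_{i,s'}$. Since $g_{i,s'}=\mathbb E(g_{i,s}\mid\mathcal G_{i,s'})$, Jensen's inequality and (9) give

$$\|g_{i,s'}\mathbf 1_{(K_i')^c}\|^2\le\|g_{i,s}\mathbf 1_{U_i}\|^2\le\|g_{i,s}\mathbf 1_{K_i^c}\|^2+4\eta .$$

Initially $\mathbb P(K_i^c)\le\eta$, because $W_{s,i}/s-X_i$ is normal with standard deviation $h$. Hence $\|g_{i,s}\mathbf 1_{K_i^c}\|^2\le CL^3\eta$ throughout. In the same way, every new piece $A$ of level $a$ satisfies

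$$\|g_{i,s'}\mathbf 1_A\|^2\le16a^2+CL^3\eta\le CL^3a^2.\tag{10}$$

*Final estimates.* In Step 5, apply Lemma 2 once for each round of the last pass, with $\kappa=c_0a^2/L$ and $\alpha=\eta/a$. Each application costs at most $CL^{12}\eta^{-2}$ runs, whatever the level $a$. By (10), each squared norm is estimated within $CL^{3/2}\eta$. Summing over the pieces and including the discarded part gives

$$\big|\hat e_i(h)-\|g_{i,s}\|^2\big|\le CL^4\eta .$$

At the final time, $s\le\eta^2/d$. On $[0,s]$, the relative entropy of the law of $(X,W)$ with respect to that of $(X,B)$ is $s\,\mathbb E|X|^2/2=sd/2$. Pinsker's inequality and (F4) give $\big|\|g_{i,s}\|^2-e_i(h)\big|\le3\eta$.

There are at most $CL$ bandwidths, so the total error in the middle term of (1) is at most $CL^5\eta\le C\varepsilon$. The total number of runs is at most

$$C\cdot L\cdot L^3\cdot L^2\cdot L^{16}\eta^{-2}\le CL^{32}\varepsilon^{-2}.$$

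**The fine term.** We first replace $p$ by a histogram. Let $Z$ be $X$ linearly transformed to have identity covariance, and let $q$ be its density. For $|b|\le1/9$ and $0\le t\le1/2$, log-concavity and (F2) give

$$q((1-t)z+tb)\ge e^{-Cdt}q(z).$$

The density of $(1-t)Z+tb$ is therefore at most $e^{Cdt}q$, and its $L^1$ distance from $q$ is at most $Cdt$. Comparing $b$ with $0$ and rescaling gives $\|q-q(\cdot+y)\|_1\le Cd|y|$. Hence

$$\|p-p(\cdot+y)\|_1\le Cd|y|/\sqrt\lambda .$$

Let $\bar p$ be the average of $p$ over the cubes of the grid of side $h_*$. Averaging one coordinate at a time gives $\|p-\bar p\|_1\le Cd^2h_*/\sqrt\lambda\le C\varepsilon$. By (F4), we may evaluate $T_i(0)-T_i(h_*)$ under $\bar p$, and we work under that law from now on.

Let $Q=(Q_1,\dots,Q_d)$ label the cube containing $X$, and let $\xi_i=X_i/h_*-Q_i$. The $\xi_i$ are independent uniform variables, independent of $Q$. The target is $r_i^2$, where

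$$r_i=\|\mathbb E(Y\mid Q_i,\xi_i)-\mathbb E(Y\mid Q_i)\|.$$

For a set $G$ of inputs, put $\tau_G=\|\mathbb E(Y\mid Q,\xi_G)-\mathbb E(Y\mid Q)\|$, and write $\tau_i=\tau_{\{i\}}$. Conditioning on $(Q_i,\xi_i)$ shows that $r_i\le\tau_i$. The Hoeffding decomposition given $Q$ yields

$$\tau_G^2=\sum_{\emptyset\ne H\subset G}w_H,\qquad w_H\ge0,\qquad\sum_Hw_H\le1 .$$

Lemma 1 with $M=1$ applies to both $r_i/2$ and $\tau_G/2$. In each case, $\omega$ is the finer conditioning variable, and $F$ is half the difference of two runs, one from each conditional law.

We screen the inputs as in the count-min sketch of Cormode and Muthukrishnan (2005). Assign them independently and uniformly to $\lceil2/\varepsilon\rceil$ groups. The group $G$ containing $i$ has $\tau_G\ge\tau_i$, and $\tau_G^2-\tau_i^2$ has mean at most $\varepsilon/2$. Thus $\tau_G\le\tau_i+\sqrt\varepsilon$ with probability at least $1/2$.

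Estimate every group's $\tau_G$ within $\sqrt\varepsilon$, and repeat for $CL$ independent assignments. Let $\hat\tau_i$ be the smallest estimate for a group containing $i$. This costs $CL^5\varepsilon^{-2}$ runs and gives, except with probability $e^{-CL}$,

$$\tau_i-\sqrt\varepsilon\le\hat\tau_i\le\tau_i+2\sqrt\varepsilon\quad\text{for all }i.$$

If $\hat\tau_i\le4\sqrt\varepsilon$, estimate $r_i^2$ by zero, with error at most $25\varepsilon$. Otherwise $\hat\tau_i/2\le\tau_i\le2\hat\tau_i$, and we estimate $r_i$ within $\varepsilon/\hat\tau_i$. This gives $r_i^2$ within $C\varepsilon$. Since $\sum_i\tau_i^2\le1$, these last estimates cost at most $CL^4\varepsilon^{-2}$ runs in total.

Every term of (1) is now estimated within $C\varepsilon$, which proves Theorem 1. ∎

### A.6 Proof of Theorem 2

**(i)** Divide the range of $X_1$ into $n$ cells of equal probability, and give $f$ independent Bernoulli$(\pi)$ values on them. As $n\to\infty$, $V_1\to\pi(1-\pi)$ in probability. The limits for $\pi=1/4$ and $\pi=1/4+10\varepsilon$ differ by at least $4\varepsilon$, so an accurate procedure distinguishes these two cases. Each run reveals at most one new Bernoulli variable. The relative entropy between the two laws of the observations is thus at most $CN\varepsilon^2$, and Pinsker's inequality gives $N\ge c\varepsilon^{-2}$.

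**A common reduction.** For the other parts, draw $i$ uniformly from $\{1,\dots,d\}$, and then draw $f$ from one of two priors, numbered $0$ and $1$. After clipping to $[0,1]$, an accurate procedure has bias at most $0.01$ for every $f$ and $i$.

Suppose the prior means of $V_i$ differ by at least $1/4$. Then the two joint laws of $i$, the procedure's random seed and its observations have total variation distance

$$\mathrm{TV}\ge1/5.\tag{11}$$

In (ii) and (iii) we may assume that $\lambda$ is small, since $N\ge1$.

**(iv)** The law (4) is supported on $m^2$ cubes indexed by $(A,A')$. Set $f=0$ elsewhere. Under prior $0$, give each cube an independent random sign. Under prior $1$, give each value of $A+iA'\bmod m$ an independent random sign. The mean of $V_i$ is at most $1/m$ in the first case and equals $1-1/m$ in the second.

A sequence of observations has the same probability under both priors if the distinct cubes visited have distinct $i$th labels. Two distinct cubes share at most one coordinate label. Under prior $0$, the cubes visited are independent of $i$. Therefore $\mathrm{TV}\le\binom N2/d$, and (11) proves (iv).

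**Preliminaries for (ii) and (iii).** Take the law (3) and put $z(x)=\frac2d\sum_jx_jv_j\in\mathbb R^2$. Let $v_i^\perp$ be a unit vector orthogonal to $v_i$. Since $\sum_jv_jv_j^{\mathsf T}=\frac d2\mathrm{Id}$, direct computation gives three facts:

- $z(X)$ is normal with covariance $(1-\lambda+2\lambda/d)\,\mathrm{Id}$;
- $v_i\cdot z(X)-X_i$ has variance at most $\lambda$;
- $v_i^\perp\cdot z(X)$ is independent of $X_i$.

Let $X'$ be a conditionally independent copy of $X$ given $X_i$, and let $X''$ be an independent copy. Then

$$V_i=\mathbb Ef(X)f(X')-\mathbb Ef(X)f(X'').\tag{12}$$

The difference $\Delta=z(X)-z(X')$ satisfies $\mathbb E|v_i\cdot\Delta|\le2\sqrt\lambda$. The variable $v_i^\perp\cdot\Delta$ is normal with variance at least $1$, as is every unit projection of $z(X)-z(X'')$. Finally, counting equally spaced angles gives, for fixed $y\ne0$ and uniform $i$,

$$\mathbb P(|v_i\cdot y|\le t|y|)\le t+1/d.\tag{13}$$

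**(ii)** Put $w=20\sqrt\lambda\le1/10$. Under prior $1$, cut the plane into strips of width $w$ orthogonal to $v_i$, with a uniform offset. Under prior $0$, also cut the strips into rectangles of length $1/10$, with an independent uniform offset. Give each region an independent random sign, and let $f(x)$ be the sign at $z(x)$.

At displacement $y$, the covariances of these two random functions are

$$(1-|v_i\cdot y|/w)_+\qquad\text{and}\qquad(1-|v_i\cdot y|/w)_+\,(1-10|v_i^\perp\cdot y|)_+ .$$

By (12), the mean of $V_i$ is at least $0.8$ under prior $1$ and at most $0.1$ under prior $0$.

For a fixed design, the observations can be coupled to agree unless two points lie in the same strip and in different rectangles. By (13), a pair at displacement $y\neq0$ does so with probability at most

$$(w/|y|+1/d)\min(1,10|y|)\le10w+1/d .$$

Thus $\mathrm{TV}\le N^2(200\sqrt\lambda+1/d)$, and (11) proves (ii).

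**(iii)** Put $\Lambda=\frac14\log(1/\lambda)$ and

$$k(t)=\frac1\Lambda\int_0^\Lambda\exp(-e^r|t|)\,dr .$$

Then $1-\lambda^{-1/4}|t|\le k(t)\le\min(1,1/(\Lambda|t|))$. Shifting the range of integration gives

$$0\le k(xt)-k(t)\le\Lambda^{-1}\log(1/x)\qquad(0<x\le1).\tag{14}$$

On the lattice $\sqrt\lambda\,\mathbb Z^2$, consider centered Gaussian fields with covariances

$$R_0(y)=\tfrac12\big(\mathbf 1_{\{y=0\}}+k(|y|)\big),\qquad R_1(y)=\tfrac12\big(\mathbf 1_{\{y=0\}}+k(v_i\cdot y)\big).$$

These are valid covariances because exponential kernels are positive semidefinite. Under each prior, let $f(x)$ be the sign of the corresponding field at the lattice point nearest to $z(x)$.

Two standard normal variables with correlation $R\ge0$ have signs with covariance $\frac2\pi\arcsin R\in[2R/\pi,R]$. Rounding changes a displacement by at most $2\sqrt\lambda$. By (12), as $\lambda\to0$ and uniformly in $d$, the mean of $V_i$ is at least $1/\pi-o(1)$ under prior $1$ and is $o(1)$ under prior $0$. So (11) applies.

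We may let the procedure observe the field itself at $N$ distinct lattice points, chosen sequentially. Let $G$ be the observed vector. Let $\Sigma_0,\Sigma_1$ be the matrices of $R_0,R_1$ at the chosen points. Given $i$ and the seed, the product of the successive conditional densities is the $N(0,\Sigma_0)$ or $N(0,\Sigma_1)$ density at $G$. Under prior $0$, the form $G^{\mathsf T}\Sigma_0^{-1}G$ is the sum of $N$ squared standardized innovations, so it has mean $N$.

Put $\nu=1/(30N)$. Since $\Sigma_0\succeq\mathrm{Id}/2$, the bound $\|\Sigma_1-\Sigma_0\|_{\rm op}\le\nu$ implies $(1-2\nu)\Sigma_0\preceq\Sigma_1\preceq(1+2\nu)\Sigma_0$. The likelihood ratio of prior $1$ to prior $0$ is then at least $\exp(-\nu N-2\nu\,G^{\mathsf T}\Sigma_0^{-1}G)$. Therefore

$$\mathrm{TV}\le\mathbb P_0(\|\Sigma_1-\Sigma_0\|_{\rm op}>\nu)+3\nu N .$$

Under prior $0$, the chosen points are independent of $i$. For a pair at displacement $y$, put $x=|v_i\cdot y|/|y|$. By (13), all pairs have $x>1/d$ except with probability $N^2/d$. Also $\mathbb P(1/d<x\le t)\le2t$, so

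$$\mathbb E\big(\log^2(1/x)\,\mathbf 1_{\{x>1/d\}}\big)\le4 .$$

By (14), the squared Frobenius norm of $\Sigma_1-\Sigma_0$, restricted to the event that all pairs have $x>1/d$, has mean at most $N^2/\Lambda^2$. Markov's inequality now gives

$$\mathrm{TV}\le\frac{N^2}d+\frac{900N^4}{\Lambda^2}+\frac1{10}.$$

Together with (11), this yields $N\ge c\min(d,\Lambda)^{1/2}$. ∎
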